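# The Time and Memory Cost of Interval Observers for Partially Unknown Systems with a Contracting Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly an interval observer can tighten while learning unknown Lipschitz dynamics. We consider bounded systems with $m\ge1$ measured inputs. Some coordinates of the unknown dynamics are *hidden*, i.e., do not act directly on the plant, and have a known contraction bound $\rho\in(0,1)$. The other coordinates are to be estimated. We assume that they are recoverable from the data after a fixed delay, and that one unknown input among them has no direct feedthrough. For noise below a small multiple of $\eta$, the best correct observer returns an interval wider than $\eta$ at
$$\exp\Big((1+o(1))\frac{m\ln^2(1/\eta)}{2\ln(1/\rho)}\Big)$$
time steps in the worst case. If the known part does not depend on the measured inputs, the same expression gives the number of bits needed to eventually keep the width below $\eta$. Point estimators can make either cost polynomial in $1/\eta$, so the framer property has a superpolynomial price, even with one hidden scalar. For models that leave the hidden state unused, the slow convergence persists under random inputs. With two hidden coordinates, it persists on random test inputs after any training experiment. An example shows that this last statement can fail with one.

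## I. Introduction

Safety monitors and fault detectors need state bounds that hold at every instant, even when the plant model is incomplete. Khajenejad and Jin [1], continuing [2], address this need with an interval observer that learns the missing Lipschitz dynamics from its own past intervals. Their design aims at low computational cost and at a learned model that tightens with time, but no rate of tightening is given. We ask how much any better design could achieve: how long must a correct observer wait for narrow intervals, and how much must it remember?

*Literature review.* The learning step in [1], [2] uses Lipschitz envelopes [3], as in nonlinear set membership identification [4]. A recent alternative [5] replaces sure inclusion by a probabilistic guarantee over a fixed horizon, for sensors of full column rank.

The closest results to ours concern fading-memory systems. Worst-case identification of such systems was studied in [6], and nearest-neighbor prediction in [7]. Pan, Hutter and Bölcskei [8] computed the metric entropy of Lipschitz systems with exponentially fading memory, obtaining the expression in the abstract with $m=1$. Their class has no bound on the state dimension. The class in [1] has fixed dimension and only polynomial entropy, so their lower bound does not apply to it.

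In learning theory, certifying a prediction can be much harder than making few mistakes, as shown for discrete classes in the "knows what it knows" model [9]. Our construction takes its idea from Moore's combination-lock automata [10]. Here, however, the lock must fit in a single real coordinate, move continuously, and contract. We know of no earlier superpolynomial lower bound for interval observers in this class.

*Contributions.* Under the assumptions of Section III, we show that one contracting hidden scalar already forces the superpolynomial growth found in [8], with the same leading constant. The lower bounds apply to every correct observer, regardless of its structure or computing power. They cover time, memory (for an input-independent known part), random inputs, and designed experiments (for two or more hidden coordinates). We match the constant with an explicit recursive observer that has a finite noise gain. Finally, we show that the time and memory costs drop to polynomial when the framer property is not required.

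## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean norm, $t^\oplus\triangleq\max(t,0)$, $v^{(1)}$ is the first entry of $v$, and $\mathbf 1$ is the vector of ones. Inequalities, minima and maxima of vectors are element-wise. The constants $c,C$ and those in $O(\cdot)$ depend only on the known system data and on parameters fixed in the statement at hand. They do not depend on the noise level, the tolerance or the time.

**Proposition 1** (Kolmogorov–Tikhomirov [11]). The $\kappa$-Lipschitz functions from a fixed compact box in $\mathbb R^N$ to $[-1,1]$ contain a $\tau$-net, in the uniform norm, of cardinality $\exp(O(\tau^{-N}))$ as $\tau\to0$.

## III. Problem Formulation

***System Assumptions.*** Consider the known plant
$$x_{k+1}=f(x_k,b_k,u_k)+Ww_k,\qquad y_k=g(x_k,b_k,u_k)+Vv_k, \tag{1}$$
driven by the unknown dynamics
$$d_{k+1}=h(x_k,d_k,u_k),\qquad d_k=(b_k,q_k)\in[-1,1]^p. \tag{2}$$
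The last $n_q\ge1$ coordinates $q$ of $d$ do not appear in (1), and we call them *hidden*. This is the usual situation when a disturbance is one output of a higher-order exosystem.

The input $u_k\in\mathcal U\triangleq[0,1]^m$, $m\ge1$, is measured. The noise satisfies $\|w_k\|_\infty,\|v_k\|_\infty\le\delta$ for a known $\delta\in[0,\delta_0]$. We write
$$s\triangleq(x,b)\in\mathcal S\triangleq\mathcal X\times[-1,1]^{p-n_q},\qquad z\triangleq(s,q)\in\mathbb R^{n_z},\qquad \zeta\triangleq(u,y).$$

**Assumption 1.** The maps $f,g$ are Lipschitz. The compact box $\mathcal X$ is invariant under (1) for all admissible $b,u,w$. The map $h$ belongs to the class $\mathcal H$ of all maps into $[-1,1]^p$ whose $j$-th component is $\kappa_j$-Lipschitz, with $\kappa_j>0$ known. Moreover,
$$\rho\triangleq\Big(\sum_{j\text{ hidden}}\kappa_j^2\Big)^{1/2}<1 .$$

In particular, the hidden block $h^q$ of $h$ is $\rho$-Lipschitz.

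**Assumption 2.** There are known $r\ge1$ and $c_0$ such that any two solution segments of (1) in $\mathcal S$, with arbitrary sequences $b,b'$, satisfy
$$\|s_0-s_0'\|\le c_0\Big(\delta+\sum_{i=0}^r\|\zeta_i-\zeta_i'\|\Big).$$

**Assumption 3.** The map $g$ does not depend on $b^{(1)}$.

Assumption 2 says that $s$ is revealed after $r$ steps, and is used only for the upper bounds. Assumption 3 says that $s$ is not revealed at once, and is used only for the lower bounds.

**Definition 1** (Correct Observer). An observer maps $\zeta_0,\dots,\zeta_k$ to an interval $[\underline s_k,\overline s_k]$, with error $\varepsilon_k\triangleq\overline s_k-\underline s_k$. It is *correct* if $\underline s_k\le s_k\le\overline s_k$ for all $k$, all $h\in\mathcal H$, and all initial states, inputs and noise. It has *$M$ bits of memory* if it has the form
$$\psi_{k+1}=F_k(\psi_k,\zeta_k),\qquad[\underline s_k,\overline s_k]=G_k(\psi_k,\zeta_k),$$
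with $\psi_k\in\{0,1\}^M$, $\psi_0$ fixed, and arbitrary maps $F_k,G_k$.

**Problem 1.** Over all correct observers, determine:

1. the least worst-case number $\mathcal N(\eta)$ of steps with $\|\varepsilon_k\|>\eta$;
2. the least memory $\mathcal M(\eta)$ that gives $\|\varepsilon_k\|\le\eta$ for all large $k$ on every trajectory;
3. the best decay of $\mathcal E_K\triangleq\big(\frac1K\sum_{k<K}\|\varepsilon_k\|^2\big)^{1/2}$.

The answers are expressed through
$$\ell\triangleq\ln\frac1\eta,\qquad \Lambda(\eta)\triangleq\frac{m\,\ell^2}{2\ln(1/\rho)},\qquad R(K)\triangleq\sqrt{\frac2m\ln\frac1\rho\,\ln K}.$$
Note that $\Lambda(e^{-R(K)})=\ln K$. Throughout, $\eta$ is sufficiently small.

**Remark 1** (Relation to [1]). A measured input is explicit in [2]. It fits the format of [1] as a block of $x$ that is driven by a separate process noise and measured exactly. We frame $s$ rather than $z$ because $q$ cannot be estimated in general: if $h$ ignores $q$, changing $h^q$ does not change the data. Lower bounds for $s$ also hold for $z$.

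The program in [1, Theorem 1] requires $\kappa^2\triangleq\sum_j\kappa_j^2<1$, which implies $\rho<1$. We do not use its gain as a benchmark because, as printed, it is infeasible. In the notation of [1], its constraints give $\Gamma_{ii}\ge Q_{ii}>0$ for each index $i$ of $d$. Hence the principal minor $((1-\kappa^2)Q_{ii}-\alpha)Q_{ii}-\Gamma_{ii}^2$ of its matrix inequality is negative.

## IV. Limits of Model Resilient Interval Observers

We first construct models that imitate the true one for a long time and then depart from it. We derive the lower bounds from them, and then design an observer that attains these bounds.

### A. Indistinguishable Models

**Definition 2** (Dormant Model). A model $h^*\in\mathcal H$ is *dormant* if its hidden block is zero, its other components do not depend on $q$, and, for some $\sigma\in(0,1]$, the component $h_1^*$ is $(\kappa_1-\sigma)$-Lipschitz with $|h^*_1|\le1-\sigma$. Its *nominal run* for an input sequence is the noise-free trajectory from a fixed $z_0$ with $q_0=0$.

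For instance, $h^*=0$ is dormant. The competing model will use its hidden state to track a discounted maximum of the distances from recent inputs to a finite set. We need two versions, each with a rate $\lambda$ and a feature $\phi_t$:

- **(a)** $\lambda=\rho$ and $\phi_t=u_t$.
- **(b)** For $n_q\ge2$: any $\lambda\in(0,\rho)$ and $\phi_t=\gamma\,(u_t,u^{(1)}_{t-1})$, with $u_{-1}\triangleq0$.

In both, $\gamma\triangleq(1-\lambda/\rho)\min_{j\text{ hidden}}\kappa_j$, so $\gamma=0$ in (a).

Given a finite nonempty set $A$, a number $a\in(0,1]$ and an integer $L\ge1$, let $\Delta_t\triangleq\operatorname{dist}(\phi_t,A)$. A time $t\ge L$ is a *match* if
$$\Delta_{t-L+i}<a\lambda^i,\qquad i=0,\dots,L-1. \tag{3}$$

**Lemma 1** (A First Match Forces a Wide Interval). Suppose Assumptions 1 and 3 hold and $h^*$ is dormant. Let $T\ge L+1$ satisfy
$$\Delta_{T-L-1}\ge a,\qquad \Delta_{T-L}=\dots=\Delta_{T-1}=0,$$
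and suppose that no $t\le T-L-1$ is a match. Then, on the nominal run, every correct observer has
$$\|\varepsilon_{T+1}\|\ge\sigma(1-\lambda)a\lambda^L .$$

*Proof.* Let $\mathbf e$ be the unit vector $(\kappa_j/\rho)_{j\text{ hidden}}$, and set $\xi(q)\triangleq\lambda a-\mathbf e^\top q$. In (a), put $\phi=u$ and $\mathbf e'=0$. In (b), take a unit vector $\mathbf e'\perp\mathbf e$ and put $\phi=(\gamma u,\mathbf e'^\top q)$. Let $h'$ agree with $h^*$ except that
$$\begin{aligned}
h_1'&=h_1^*+\sigma\big(a\lambda^L-\xi(q)^\oplus\big)^\oplus,\\
h'^{\,q}&=\Big[\lambda a-\lambda\min\big\{a,\max\{\xi(q),\operatorname{dist}(\phi,A)\}\big\}\Big]\mathbf e+\gamma u^{(1)}\mathbf e'.
\end{aligned}\tag{4}$$
The square bracket is $\lambda$-Lipschitz with values in $[0,\lambda a]$. So the Lipschitz constant and the magnitude of hidden component $j$ are both at most $\lambda\kappa_j/\rho+\gamma\le\kappa_j<1$. The term added to $h_1^*$ is $\sigma$-Lipschitz with values in $[0,\sigma]$. Hence $h'\in\mathcal H$.

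Run $h'$ from $z_0$ with the same input and no noise. At time $t$, the argument $\phi$ in (4) equals $\phi_t$. Thus $\xi_t\triangleq\xi(q_t)$ satisfies $\xi_0=\lambda a$ and $\xi_{t+1}=\lambda\max\{\xi_t,\min(a,\Delta_t)\}$, which gives
$$\xi_t=\max\Big\{a\lambda^{t+1},\ \max_{1\le j\le t}\lambda^j\min(a,\Delta_{t-j})\Big\}.$$
Consequently, $\xi_t<a\lambda^L$ if and only if $t$ is a match. Also, $\xi_T=a\lambda^{L+1}$.

For $T-L\le t<T$, the window in (3) contains the time $T-L-1$, so $t$ is not a match. Therefore the term added to $h_1^*$ vanishes before time $T$, and the runs of $h^*$ and $h'$ have the same $s_t$ for $t\le T$. Their values of $s_{T+1}$ differ only in $b^{(1)}$, by $\sigma(1-\lambda)a\lambda^L$. By Assumption 3, their data agree through time $T+1$, so a correct interval contains both values. ∎

### B. Lower Bounds on Time & Memory

**Theorem 1** (Worst-Case Inputs). Suppose Assumptions 1 and 3 hold.

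(i) For every dormant model there is an input such that, on the nominal run, every correct observer has $\|\varepsilon_k\|>\eta$ at no fewer than $\exp(\Lambda(\eta)-O(\ell\ln\ell))$ steps.

(ii) If $f$ and $g$ do not depend on $u$, then $\mathcal M(\eta)\ge\exp(\Lambda(\eta)-O(\ell\ln\ell))$.

*Proof.* Let $L$ be the largest integer with $\sigma(1-\rho)\rho^L/(2L+1)>\eta$, and put $a=1/(2L+1)$. Then $L=\ell/\ln(1/\rho)-O(\ln\ell)$.

The cubes $[(2i+2)a,(2i+3)a]\times[0,a]^{m-1}$, $0\le i<L$, lie in $\mathcal U$. They are at distance at least $a$ from each other and from the origin. The $i$-th cube contains a grid $\mathcal G_i$ of spacing $a\rho^i$ with at least $\rho^{-mi}$ points. The set of input words $\Omega\triangleq\{0\}\times\mathcal G_0\times\dots\times\mathcal G_{L-1}$ therefore satisfies
$$\ln|\Omega|\ge\frac{mL(L-1)}2\ln\frac1\rho=\Lambda(\eta)-O(\ell\ln\ell).$$

Let the input be any concatenation of words of $\Omega$. Suppose that a word $\omega$ first occurs at times $T-L-1,\dots,T-1$. Use version (a), with $A$ the set of nonzero letters of $\omega$.

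The window of a match cannot contain the letter $0$, so it consists of the nonzero letters of a single word $\omega'$. By (3), the letter of $\omega'$ in $\mathcal G_i$ is at distance less than $a\rho^i$ from $A$. It must then equal the letter of $\omega$ in $\mathcal G_i$. Thus $\omega'=\omega$, and there is no match before $T$. By Lemma 1,
$$\text{the first occurrence of each word forces }\|\varepsilon_{T+1}\|>\eta. \tag{5}$$
An input that lists all words proves (i).

For (ii), take $h^*=0$, so that the nominal output $y$ does not depend on the input. Consider a correct $M$-bit observer whose error is eventually at most $\eta$ on every trajectory. For each nonempty subset of $\Omega$, run it on a periodic input that cycles through that subset. There are finitely many such runs. So there is a multiple $K$ of $L+1$ such that all of them have $\|\varepsilon_k\|\le\eta$ for $k\ge K$.

Suppose that distinct subsets $\Omega_1,\Omega_2$ give the same $\psi_K$, with, say, $\omega\in\Omega_1\setminus\Omega_2$. Apply the input of $\Omega_2$ before time $K$ and that of $\Omega_1$ from time $K$ on. For $k\geq K$, the observer returns the same intervals as in the run of $\Omega_1$, and all have $\|\varepsilon_k\|\le\eta$. But $\omega$ first occurs at or after time $K$, contradicting (5). Hence $2^M\ge2^{|\Omega|}-1$. ∎

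**Remark 2.** The proof uses no noise and a single initial state. Each component of $h'$ is within $a=O(1/\ell)$ of that of $h^*$. So the bounds remain valid if the observer knows $z_0$ exactly and knows $h$ to any fixed uniform accuracy.

### C. Random & Designed Inputs

Slow convergence does not require an adversarial input.

**Theorem 2** (Typical Inputs). Suppose Assumptions 1 and 3 hold. Fix a dormant model, $\theta>0$, and a distribution $\mu$ on $\mathcal U$ with bounded density. Consider either setting:

(a) The inputs are i.i.d. with law $\mu$.

(b) $n_q\ge2$. The inputs before time $k-\lceil\ln k\rceil$ come from an arbitrary, possibly adaptive, experiment, and the later ones are fresh i.i.d. samples from $\mu$.

Then, with probability tending to one as $k\to\infty$, every correct observer has $\|\varepsilon_k\|\ge e^{-(1+\theta)R(k)}$ on the nominal run.

*Proof.* Use the version of Lemma 1 with the same letter, and take $T=k-1$. Let $L$ be the least positive integer with $\lambda^{mL(L-1)/2}\le1/k$, so that
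$$L=\sqrt{\frac{2\ln k}{m\ln(1/\lambda)}}+O(1).$$
Let $\bar\mu\ge1$ bound the density, and put $\tilde a=1/(2\bar\mu L^3)$. A ball of radius $\tilde a\lambda^i$ has $\mu$-measure at most $L^{-3}\lambda^{mi}$.

Write $\omega_i\triangleq u_{T-L+i}$ for $-1\le i<L$. For large $k$, in both settings, these inputs are i.i.d. and independent of all earlier ones. Let $E$ be the event that their first entries are pairwise at least $2\tilde a$ apart. Then
$$\Pr(E^c)\le\binom{L+1}2\,4\tilde a\bar\mu\le\frac2L .$$
Take $A=\{\phi_{T-L},\dots,\phi_{T-1}\}$, with $a=\tilde a$ in (a) and $a=\gamma\tilde a$ in (b). On $E$ we have $\Delta_{T-L-1}\ge a$. It remains to exclude a match at each $t\le T-L-1$.

In (a), condition on $A$. The inputs in the window of $t$ are independent, and (3) confines the $i$-th to $L$ balls of radius $\tilde a\lambda^i$. So $t$ is a match with probability at most $\prod_{i<L}L^{-2}\lambda^{mi}\le L^{-2L}/k$.

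In (b), suppose that $E$ holds and $t$ is a match. Choose $\pi(i)\in\{0,\dots,L-1\}$ with $\|\phi_{t-L+i}-\phi_{T-L+\pi(i)}\|<a\lambda^i$. For $i\le L-2$, the number $u^{(1)}_{t-L+i}$ is at distance less than $\tilde a$ from both $\omega^{(1)}_{\pi(i)}$ and $\omega^{(1)}_{\pi(i+1)-1}$. On $E$ this forces $\pi(i+1)=\pi(i)+1$, and hence $\pi(i)=i$. Thus
$$\|\omega_i-u_{t-L+i}\|<\tilde a\lambda^i,\qquad 0\le i<L .$$
Conditionally on the earlier inputs, these inequalities have probability at most $L^{-3L}/k$.

By a union bound over $t$, Lemma 1 applies with probability at least $1-2/L-L^{-2L}$. It gives
$$\ln\frac1{\|\varepsilon_k\|}\le\sqrt{\frac2m\ln\frac1\lambda\,\ln k}+O(\ln\ln k).$$
In (a) we have $\lambda=\rho$. In (b), fix $\lambda$ close enough to $\rho$. ∎

### D. Rate-Optimal Interval Observer Design

Although $q_k$ cannot be framed tightly, the difference $q_k-q_j$ can. We therefore build Lipschitz envelopes [3], [4] over measured histories, in the spirit of [7], instead of over state intervals. For $0\le j<k$, define
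$$D_{k,j}=\|\zeta_k-\zeta_j\|+\rho D_{k-1,j-1},\qquad D_{\,\cdot\,,-1}\triangleq1 .$$

**Lemma 2** (Comparison of Two Times). Under Assumptions 1 and 2, there is a constant $c_1$, computable from the known data, such that every trajectory satisfies $\|s_k-s_j\|\le c_1(\delta+D_{k,j})$.

*Proof.* Let $\alpha_i,\beta_i,\chi_i$ be the norms of the differences of $s,q,\zeta$, respectively, between times $k-i$ and $j-i$. Then $D_{k,j}=\sum_{i=0}^j\rho^i\chi_i+\rho^{j+1}$. If $j<r$, then $D_{k,j}\ge\rho^r$, and the claim follows from the boundedness of $\mathcal S$.

Let $j\ge r$. Assumption 2 gives $\alpha_i\le c_0(\delta+\chi_{i-r}+\dots+\chi_i)$ for $r\le i\le j$. Since $h^q$ is $\rho$-Lipschitz, $\beta_{i-1}\le\rho(\alpha_i+\beta_i+\chi_i)$. Therefore
$$\alpha_r+\beta_r\le\alpha_r+\rho^{j-r}\beta_j+\sum_{i=r+1}^j\rho^{i-r}(\alpha_i+\chi_i)\le C(\delta+D_{k,j}),$$
using $\beta_j\le2\sqrt{n_q}$. Lipschitz continuity of $f$ and $h$ gives $\alpha_{i-1}+\beta_{i-1}\le C(\alpha_i+\beta_i+\chi_i+\delta)$. Apply this for $i=r,\dots,1$, with $\chi_i\le\rho^{-r}D_{k,j}$. ∎

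Let $\hat s_j$ be the initial point of any solution segment of (1) that reproduces $\zeta_j,\dots,\zeta_{j+r}$. It is available at time $j+r$, and $\|\hat s_j-s_j\|\le c_0\delta$. With $c_2=c_0+c_1$, we propose
$$\begin{aligned}
\overline s_k&=\min_{0\le j\le k-r}\big\{\hat s_j+c_2(\delta+D_{k,j})\mathbf 1\big\},\\
\underline s_k&=\max_{0\le j\le k-r}\big\{\hat s_j-c_2(\delta+D_{k,j})\mathbf 1\big\}.
\end{aligned}\tag{6}$$
The interval is intersected with $\mathcal S$, and equals $\mathcal S$ for $k<r$. Step $k$ needs one new $\hat s_j$ and $O(k)$ further operations.

**Theorem 3** (Matching Upper Bounds). Under Assumptions 1 and 2, the observer (6) is correct, and there are $c,C>0$ such that:

(i) If $\delta\le c\eta$, then on every trajectory $\|\varepsilon_k\|>\eta$ at no more than $\exp(\Lambda(\eta)+O(\ell\ln\ell))$ steps.

(ii) If $\delta\le c\eta$, then $\mathcal M(\eta)\le\exp(\Lambda(\eta)+O(\ell\ln\ell))$.

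(iii) $\mathcal E_K\le C\delta+e^{-(1-o(1))R(K)}$, uniformly over trajectories and $\delta$.

*Proof.* Correctness follows from Lemma 2. Moreover, $\|\varepsilon_k\|\le C(\delta+D_{k,j})$ for each $j\le k-r$.

(i) Put $\tau=\eta/\ell^2$ and $\tau_i=\tau\rho^{-i}$, and let $N$ be the least integer with $\tau_N\ge1$. Then $N=\ell/\ln(1/\rho)+O(\ln\ell)$. The *signature* of a time $k\ge N$ lists, for $i=0,\dots,N$, the cell containing $\zeta_{k-i}$ in the cubic grid of mesh $\tau_i$. Since $\zeta$ is bounded, two times $j<k$ with the same signature satisfy
$$D_{k,j}\le C\big((N+1)\tau+\rho^{N}\big)=O(\eta/\ell). \tag{7}$$
If also $j\le k-r$, then $\|\varepsilon_k\|\le\eta$, provided $c$ is small. So each signature accounts for at most $r$ steps with $\|\varepsilon_k\|>\eta$.

To count the signatures on one trajectory, we count the finer lists that also record the cells of $z_{k-i}$. At lag $N$ there are $O(1)$ choices. Suppose that the cells at lag $i+1$ are given.

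- Since $h$ is fixed and Lipschitz, $z_{k-i}$ lies in a set of diameter $O(\tau_i+\delta)=O(\ell^2\tau_i)$. This set meets $\ell^{O(1)}$ cells.
- The input $u_{k-i}$ has $O(\tau_i^{-m})$ possible cells.
- Given these two cells, $y_{k-i}$ has $\ell^{O(1)}$ possible cells.

Since $\tau_i\ge\rho^{N-i}$, the number of signatures is at most
$$\ell^{O(N)}\prod_{i<N}\tau_i^{-m}\le\ell^{O(N)}\rho^{-mN(N+1)/2}=\exp\big(\Lambda(\eta)+O(\ell\ln\ell)\big).$$
Multiplying by $r$ and adding the first $N$ steps proves (i).

(ii) Store the last $N+r+1$ samples, rounded to precision $\tau$, and form signatures from the rounded samples. This preserves (7) and multiplies the count by at most $C^N$. Compute $\hat s_j$ from any solution segment with the same rounded data, and round it too. By Assumption 2, its error is $O(\delta+\tau)$.

Keep a table with one such $\hat s_j$ per signature, at $O(\ell^2)$ bits per entry. If the current signature is in the table, return $\hat s_j\pm C(\delta+\eta/\ell)\mathbf 1$. Otherwise return $\mathcal S$. This is correct by Lemma 2 and (7), and the second case occurs only finitely often.

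(iii) Fix $\theta\in(0,1)$ and take $\eta=\max\{\delta/c,\,e^{-(1-\theta)R(K)}\}$, with $K$ large. If $\eta$ is too large for (i) to apply, then $\delta$ exceeds a fixed constant, and the claim follows from the boundedness of $\mathcal S$. Otherwise, at most $K^{(1-\theta)^2+o(1)}$ steps have $\|\varepsilon_k\|>\eta$. Hence $\mathcal E_K\le\eta+K^{-\theta/2+o(1)}$, and the last term is $o(e^{-R(K)})$. ∎

**Corollary 1** (Solution of Problem 1). Suppose Assumptions 1–3 hold. For $\delta\le c\eta$,
$$\ln\mathcal N(\eta)=\frac{m\ln^2(1/\eta)}{2\ln(1/\rho)}+O(\ell\ln\ell).$$
The same holds for $\ln\mathcal M(\eta)$ if $f,g$ do not depend on $u$. For $\delta=0$, on the nominal run of a dormant model with i.i.d. inputs of bounded density, (6) achieves $\ln(1/\mathcal E_K)/R(K)\to1$ in probability. No correct observer achieves a larger limit.

*Proof.* The first two claims combine Theorems 1 and 3. By Theorem 2 and Markov's inequality, with probability tending to one, at least $K/4$ of the times in $[K/2,K)$ have $\|\varepsilon_k\|\ge e^{-(1+\theta)R(K)}$. Then $\mathcal E_K\ge\frac12e^{-(1+\theta)R(K)}$. Theorem 3(iii) gives the converse. ∎

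### E. The Price of the Framer Property

These costs come from having to certify the estimate. A standard halving argument [12] shows that accuracy alone is much cheaper.

**Proposition 2** (Point Estimation). Suppose Assumptions 1 and 2 hold and $\delta\le c\eta$, with $c$ small. Some causal point estimator of $s_k$ has error at most $\eta$ at all but $O(\eta^{-(n_z+m)})$ steps. Another has error at most $\eta$ for all large $k$ and uses $O(\eta^{-(n_z+m)})$ bits.

*Proof.* Let $\tau=c\eta$. By Proposition 1, $\mathcal H$ has a $\tau$-net $\mathcal F$ with $\ln|\mathcal F|=O(\tau^{-(n_z+m)})$. For each candidate $\tilde h\in\mathcal F$, run $\tilde q_{t+1}=\tilde h^q(\hat s_t,\tilde q_t,u_t)$ from $\tilde q_0=0$. Its forecast of $s_k$ is obtained by simulating $r$ noise-free steps from $(\hat s_{k-r},\tilde q_{k-r})$.

For a candidate within $\tau$ of $h$, contraction gives $\|\tilde q_t-q_t\|\le C(\rho^t+\tau)$. Its forecast error is thus at most $C_1\tau$ from some time $k_0=O(\ell)$ on, where we take $C_1\ge c_0$. For each $k\ge k_0$, discard at time $k+r$ all candidates whose forecast of $s_k$ is more than $2C_1\tau$ from $\hat s_k$. The good candidate is never discarded.

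Output the coordinate-wise median of the surviving forecasts. If it errs by more than $3C_1\tau$ in some coordinate, so do at least half of the survivors, and they are discarded within $r$ steps. This happens at most $r(1+\log_2|\mathcal F|)$ times after $k_0$, which proves the first claim for small $c$.

For the second claim, try the candidates one at a time, rounding stored numbers to precision $\tau$. After each discard, restart $\tilde q$ and wait $k_0$ steps before testing. Rounding only enlarges $C_1$. The search stops at or before the good candidate, and the final candidate passes all later tests. The memory is one index into $\mathcal F$ and $O(\ell)$ further bits. ∎

## V. Illustrative Example

Consider the noise-free linear plant
$$x_{1,k+1}=x_{2,k},\qquad x_{2,k+1}=b_k,\qquad y_k=x_{1,k},\tag{8}$$
with $\mathcal X=[-1,1]^2$, scalar $b,q,u$, and $\kappa_1=\kappa_2=1/2$. Since $s_k=(y_k,y_{k+1},y_{k+2})$, Assumptions 1–3 hold with $r=2$ and $\rho=1/2$.

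Certifying $B$ binary digits of $s$ costs $2^{(1/2+o(1))B^2}$ steps in the worst case, and as many bits. Estimating them fails at only $O(2^{5B})$ steps. The discrepancy in Lemma 1 enters $x_2$ at time $T+2$, while the outputs still agree. So the lower bounds hold here even for observers that frame only $x$.

This plant also shows that $n_q\ge2$ cannot be dropped from Theorem 2(b).

**Proposition 3** (A Polynomial Experiment). For (8) with $h=0$ and $z_0=0$, there is an experiment of length $O(\eta^{-5}\ell)$ after which the smallest correct interval has width $O(\eta)$ forever, whatever the later inputs.

*Proof.* Take any model and trajectory consistent with $y_0=\dots=y_k=0$, so that $s_t=0$ for $t\le k-2$. Let $H_\omega(q)$ and $Y(q,\omega)$ be the model's updates of $q$ and $b$ at $s=0$, $u=\omega$. For an interval $I$, the set $\mathsf H(I)\triangleq\bigcup_{\omega}H_\omega(I)$ is an interval. By compactness, $J\triangleq\bigcap_t\mathsf H^t([-1,1])=[\underline q,\overline q]$ satisfies $\mathsf H(J)=J$.

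Let $P$ be the set of fixed points of the contractions $H_\omega\circ H_{\omega'}$. These depend continuously on $(\omega,\omega')$, so $P$ is a compact interval. Also $P\subseteq\mathsf H(P)\subseteq J$. We claim that
$$J=\mathsf H^2(P).\tag{9}$$

Write $\overline q=H_\omega(\xi)$ and $\underline q=H_{\omega'}(\xi')$ with $\xi,\xi'\in J$. Let $\pi_0\in P$ be the fixed point of $H_\omega$. If $\xi>\pi_0$, then $\overline q-\pi_0\le\rho(\xi-\pi_0)<\overline q-\pi_0$, which is absurd. Hence $\xi\le\max P$, and likewise $\xi'\ge\min P$.

Take $\pi,\pi'\in P$ with $\pi=H_\omega(\pi')$ and $\pi'=H_{\omega'}(\pi)$. If both $\xi<\pi'$ and $\xi'>\pi$, then
$$0<\overline q-\pi\le\rho(\pi'-\xi)\le\rho(\pi'-\underline q)\le\rho^2(\xi'-\pi)\le\rho^2(\overline q-\pi),$$
which is again absurd. So $\xi\in P$ or $\xi'\in P$, and by symmetry we may assume the latter. The interval $\mathsf H(P)$ then contains $\underline q$ and $\max P$, and hence $\xi$. Thus $\mathsf H^2(P)$ contains both endpoints of $J$, proving (9).

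The experiment goes through all five-tuples $(\omega_1,\dots,\omega_5)$ from an $\eta$-grid of $[0,1]$. For each, it repeats the pair $\omega_1,\omega_2$ a total of $\lceil\log_2(1/\eta)\rceil$ times, and then applies $\omega_3,\omega_4,\omega_5$. It ends with three arbitrary inputs.

Let $k$ be any later time. By (9) and contraction, every point of $J\times\mathcal U$ is within $O(\eta)$ of some $(q_t,u_t)$ with $t\le k-3$. There $Y(q_t,u_t)=b_{t+1}=0$, so $|Y|=O(\eta)$ on $J\times\mathcal U$. Moreover, $\operatorname{dist}(q_t,J)\le2^{1-t}$ for $t\le k-1$. It follows that $b_{k-1}=O(\eta)$. Since $s_{k-1}=(0,0,b_{k-1})$, also $b_k=Y(q_{k-1},u_{k-1})+O(\eta)=O(\eta)$. Hence every consistent $s_k=(0,b_{k-1},b_k)$ is $O(\eta)$. ∎

On this nominal run, designed excitation is therefore superpolynomially faster than random excitation. By Theorem 2(b), allowing a second hidden coordinate removes this advantage.

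## VI. Conclusion & Future Work

Under Assumptions 1–3, we determined the time cost of correct interval estimation, including the leading constant in the exponent. We did the same for memory when the known part does not depend on the measured input. In this setting, no choice of gains, decomposition functions or learning rule can make an observer of the kind proposed in [1] converge at a polynomial worst-case rate, although point estimation has polynomial cost.

The lower bounds are proved at dormant models, where the hidden state is absent but cannot be ruled out. We do not claim them for every model. Open directions include rates for models that fully excite their hidden state, the boundary case $\rho=1$, and probabilistic inclusion guarantees.
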